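# The Optimal Round Complexity of FIRM for Federated Multimodal Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated reconstruction algorithm FIRM of Byeon, Ryu, Di and Kim is known to reach accuracy $\epsilon$ in $O(1/\epsilon^2)$ communication rounds if its iterates stay bounded, and in $O(1/\epsilon)$ rounds while $\epsilon$ exceeds a noise threshold. We prove that the unmodified algorithm needs $O(1/\epsilon)$ rounds at every accuracy and that its whole sequence of iterates converges. No boundedness, rank or nondegeneracy assumption is needed, and the agents may have different forward operators. Changing only the stopping tests improves the bound to $O(\log(1/\epsilon)+\tau/\epsilon)$, where $\tau$ is the norm of a Lagrange multiplier that vanishes for noiseless data. We show that no step-size rule can do better. In particular, on one fixed two-pixel instance, every sequence of real step sizes leaves an error of at least $1/(3t+3)$ after $t$ rounds.

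## 1. Introduction

X-ray fluorescence tomography measures the density of each chemical element in a sample, and X-ray transmission tomography measures a known weighted sum of these densities. This relation helps when a single modality has too few projections to determine an image. The datasets may, however, be held by different facilities. Byeon, Ryu, Di and Kim [3] designed FIRM for this situation: each facility takes a gradient step on its own data, and a server combines the results by vector operations. Every iteration requires communication, so the number of rounds is the natural measure of cost. This paper determines how that number depends on the accuracy and on the noise.

### 1.1. Problem statement

We consider

$$
\min_{w\in\mathcal W}\ f(w):=\sum_{i=1}^N\|A_iw_i-b_i\|^2,\qquad
\mathcal W:=\{w\in\mathbb R^{Nn}_+:Dw=0\},
\tag{1.1}
$$

where $w=[w_1;\dots;w_N]$, $Dw:=w_N-\sum_{i<N}c_iw_i$, $c_i\ge0$, and $0<\sum_{i<N}c_i\le1$. The model of [3] is the case $A_1=\dots=A_N=A$. A *round* of FIRM with step size $\eta$ is the map

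$$
T_\eta(w):=\big(M(w-\eta\nabla f(w))\big)_+,\qquad M:=I-\tfrac12D^\top D .
\tag{1.2}
$$

The agents compute the gradient step. The server applies $M$ and clips negative entries to zero.

### 1.2. Related literature

The closest result is [3, Theorem 3.13]. It states that every limit point of the outer iterates of FIRM is optimal, and that $O(1/\epsilon^2)$ rounds suffice if these iterates are bounded. In [3, Theorem 3.15] the bound becomes $O(1/\epsilon)$ under the restriction

$$
\epsilon\ge\max\{\|\mu^*\|,\ \sqrt{f(u^*)},\ \|A^\top Db\|\},
\tag{1.3}
$$

where $(u^*,\mu^*)$ is an optimal primal-dual pair. FIRM has since been combined with low-rank tensor models [15]. To our knowledge, its rates have not been improved.

The analysis in [3] treats FIRM as a quadratic penalty method. Complexity bounds for such methods appear in [7, 8, 13, 16]. Without extrapolation, Li, Fang and Lin [8] obtain error $O(t^{-1/2})$ for convex problems and $O(t^{-1})$ for strongly convex ones. Extrapolation gives faster rates but changes the iteration. Problem (1.1) need not be strongly convex. Moreover, when the $A_i$ differ, $M\nabla f$ need not be a gradient, so the penalty interpretation of [3] is unavailable.

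Our upper bounds build on several known ideas. Hoffman's bound [4], also used in [3], gives linear convergence of projected gradient methods without strong convexity [9, 12]. Warm starts along a geometric parameter sequence are standard in homotopy methods [17]. A bias proportional to the step size is familiar from decentralized gradient descent [19]. Lemma 3.5 adapts to discrete time the weighted energy method for parabolic variational inequalities associated with Brézis [2].

Jakovetić, Xavier and Moura [5] prove a lower bound for distributed gradient descent with power-law step sizes. Such a restriction on the steps matters, because irregular long steps can accelerate projected gradient descent [1]. Limits on step-size acceleration for unconstrained gradient descent are studied in [10, 18]. Our lower bound for (1.2) places no restriction on the steps.

### 1.3. Contributions

- *An unconditional rate.* The iterates of the unmodified FIRM converge to a solution, and accuracy $\epsilon$ is reached in $O(1/\epsilon)$ rounds (Theorem 3.7). This removes the boundedness assumption, the restriction (1.3), and the need for a common forward operator.
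- *A noise-adaptive rate.* With different stopping tests, $O(\log(1/\epsilon)+\tau/\epsilon)$ rounds suffice, where $\tau=\|\mu^*\|$ need not be known (Theorem 3.8). In the regime (1.3), the count is logarithmic.
- *A lower bound for all step sizes.* On a fixed instance of the model of [3], every step-size sequence needs $\Omega(1/\epsilon)$ rounds (Theorem 4.2). The steps may be long, negative, random, or chosen with knowledge of the solution. The noise-adaptive bound is optimal in both of its terms (Corollary 4.3).

### 1.4. Notation and organization of the paper

We write $\|\cdot\|$ for the Euclidean and spectral norms, $d_H$ for the Hausdorff distance, and $e_j$ for the $j$th unit vector. We set $\log_+x:=\log\max\{1,x\}$. Inequalities, minima and absolute values of vectors are taken componentwise.

Section 2 collects properties of the model. Section 3 describes the algorithms and proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes. Three technical lemmas are proved in the appendices.

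## 2. Mathematical Model

Let $\bar A:=\operatorname{diag}(A_1,\dots,A_N)\ne0$, $H:=2\bar A^\top\bar A$, and $L:=\|H\|$. Since $DD^\top=(1+\|c\|^2)I$, we have $\|D\|^2\le2$. Define

$$
E:=\begin{bmatrix}\sqrt2\,\bar A\\ \sqrt{L/2}\,D\end{bmatrix},\qquad
\Pi(u):=\{v\ge0:Ev=Eu\},
$$

so that $\|E\|^2\le 2L$. The cone $\bar A\mathcal W$ is polyhedral, so $b=[b_1;\dots;b_N]$ has a unique projection onto it. Hence the solution set $\mathcal W^*$ of (1.1) is nonempty and equals $\Pi(u^*)$ for any solution $u^*$.

Hoffman's theorem [4] bounds the distance to the solution set of a consistent system of linear equations and inequalities by a constant times the violation. The constant depends only on the coefficient matrix. We may therefore fix $\sigma\in(0,L]$, independent of $b$, such that

$$
\sqrt\sigma\,\operatorname{dist}(w,\Pi(u))\le\|E(w-u)\|\qquad\text{for all }u,w\ge0.
\tag{2.1}
$$

If $H$ is positive definite, one can take $\sigma=\lambda_{\min}(H)$.

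As in [3], a multiplier is a vector $\mu^*$ satisfying

$$
\lambda^*:=M\nabla f(u^*)+D^\top\mu^*\ge0,\qquad\langle\lambda^*,u^*\rangle=0.
\tag{2.2}
$$

Let $g=\nabla f(u^*)$. Eliminating $w_N$ from (1.1) shows that $g_i+c_ig_N$ is nonnegative and orthogonal to $u_i^*$ for $i<N$. Thus $-\frac12(g_N+\sum_{i<N}c_ig_i)$ is a multiplier. We take $\mu^*$ of least norm, so that

$$
\tau:=\|\mu^*\|\le\|g\|/\sqrt2\le\sqrt{Lf(u^*)}.
$$

In particular, if $b$ is generated by a feasible image, then $\tau$ is at most $\sqrt L$ times the norm of the measurement noise.

**Definition 2.1.** A point $w\ge0$ is *$(\epsilon_p,\epsilon_s)$-optimal* if $\|Dw\|\le\epsilon_p$ and there exist $\nu$ and $\lambda\ge0$ such that

$$
\langle\lambda,w\rangle=0,\qquad\|\nabla f(w)+D^\top\nu-\lambda\|\le\epsilon_s .
$$

This agrees with [3, Definition 3.7], which uses $M\nabla f$, because $\nabla f-M\nabla f$ lies in the range of $D^\top$. The following error bound is proved in Appendix A.

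**Lemma 2.2.** *Let $c_0:=\min\{c_i:c_i>0\}$ and $\chi:=3\sqrt{L/\sigma}/c_0$. If $w$ is $(\epsilon_p,\epsilon_s)$-optimal, then*

$$
\operatorname{dist}(w,\mathcal W^*)\le d_H(\Pi(w),\mathcal W^*)\le\chi\epsilon_p+\epsilon_s/\sigma .
$$

## 3. Federated Algorithms

### 3.1. FIRM and a noise-adaptive variant

Both algorithms run (1.2) in stages with decreasing step sizes.

> **Algorithm 1.** Input: $u^0\in\mathbb R^{Nn}$, $\eta_1>0$, $r\in(0,1)$, $\epsilon>0$.
>
> For $k=1,2,\dots$:
> 1. Set $\eta_k=r^{k-1}\eta_1$ and $w^0=u^{k-1}$.
> 2. Compute $w^{t+1}=T_{\eta_k}(w^t)$ for $t=0,1,\dots$ until $\|w^{t+1}-w^t\|\le\eta_k\delta_k$.
> 3. Set $u^k=w^{t+1}$.
>
> **FIRM** [3] uses $\delta_k=\eta_k$ and runs while $\eta_k\ge\epsilon$.
>
> **FIRM-A** uses $\delta_k=\epsilon$ and stops at the first $k\ge1$ with $\|Du^k\|\le\epsilon$.

Statements about limits refer to FIRM with the outer stopping test omitted.

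### 3.2. Relation to the quadratic penalty method

Write $T_\eta(w)=(w-R_\eta(w))_+$, where

$$
R_\eta(w):=\eta\nabla f(w)+\tfrac12D^\top D\big(w-\eta\nabla f(w)\big).
\tag{3.1}
$$

With $B_\eta:=M(I-\eta H)$, we have $R_\eta(w)-R_\eta(w')=(I-B_\eta)(w-w')$.

For a common forward operator, $R_\eta/\eta$ is the gradient of the objective of the penalized problem [3, Proposition 3.2]

$$
\min_{w\ge0}\ f(w)-\tfrac12\|ADw-Db\|^2+\tfrac1{4\eta}\|Dw\|^2,
$$

denoted by $(P_\eta)$. In general, we let $(P_\eta)$ denote the complementarity problem

$$
w\ge0,\qquad R_\eta(w)\ge0,\qquad\langle R_\eta(w),w\rangle=0 .
$$

Its solution set $S_\eta$ is the set of fixed points of $T_\eta$. The accuracy criterion of [3, Definition 3.6] then reads as follows.

**Definition 3.1.** A point $w\ge0$ is *$\eta$-optimal for $(P_\eta)$* if $R_\eta(w)\ge-\eta^2\mathbf 1$ and the subvector of $R_\eta(w)$ indexed by $\{j:w_j>\eta^2\}$ has norm at most $\eta^2$.

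Since $w-T_\eta(w)=\min\{w,R_\eta(w)\}$, inspecting each coordinate gives, for $w\ge0$,

$$
\|w-T_\eta(w)\|\le\eta^2
\ \Longrightarrow\ w\text{ is $\eta$-optimal for }(P_\eta)
\ \Longrightarrow\ \|w-T_\eta(w)\|\le\sqrt{Nn}\,\eta^2 .
\tag{3.2}
$$

The first implication is [3, Lemma 3.8].

### 3.3. The choice of initial step size

For the rest of Section 3, assume $0<\eta\le\eta_1<2/L$, and set

$$
\gamma:=\frac{2-\eta_1L}{10},\qquad s:=\frac{\gamma\sigma}2,\qquad q:=\sigma\chi\tau .
$$

Note that $s\eta\le\gamma\le1/5$. We use the seminorm defined by

$$
|z|_\eta^2:=\eta\,z^\top Hz+\|Dz\|^2\ \ge\ \eta\|Ez\|^2 .
\tag{3.3}
$$

The next lemma takes the place of a descent lemma and does not require $B_\eta$ to be symmetric. It is proved in Appendix B.

**Lemma 3.2.** *For all $z,z'$:*

1. $\|B_\eta z\|^2\le\|z\|^2-\gamma|z|_\eta^2$. *In particular, $T_\eta$ is nonexpansive.*
2. $\langle(I-B_\eta)z,z\rangle\ge\frac\gamma2|z|_\eta^2$.
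3. $|\langle(I-B_\eta)z,z'\rangle|\le\frac32|z|_\eta|z'|_\eta$.

**Remark 3.3.** The range $\eta_1<2/L$ contains the descent range of [3, Proposition 3.4] and the step $3/(2L)$ used in the experiments of [3]. It cannot be enlarged. Take $N=2$, $c_1=1$, $A=1$, $u^0=0$, and $b_1=b_2=\eta_1\ge1=2/L$. The iterates alternate between $0$ and $2\eta_1^2(1,1)$, so the first stage of FIRM never ends. If a run with a larger $\eta_1$ does complete its early stages, our results apply from the first stage with $\eta_k<2/L$.

### 3.4. Convergence results

We first locate the fixed points and show that they attract the iterates.

**Proposition 3.4.** *The set $S_\eta$ is nonempty and equals $\Pi(\bar w)$ for any $\bar w\in S_\eta$. For every $w\ge0$,*

$$
\operatorname{dist}(T_\eta(w),S_\eta)\le(1-s\eta)\operatorname{dist}(w,S_\eta),\qquad
s\eta\operatorname{dist}(w,S_\eta)\le\|w-T_\eta(w)\|.
\tag{3.4}
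$$

*Moreover,*

$$
\|D\bar w\|\le\frac{2\tau\eta}\gamma,\qquad d_H(S_\eta,\mathcal W^*)\le\frac{q\eta}s .
\tag{3.5}
$$

*Proof.* Let $P$ be the orthogonal projector onto the range of $E^\top$. By (3.1), $R_\eta(w)=R_\eta(Pw)$, and this vector lies in the range of $P$. Therefore $w\ge0$ belongs to $S_\eta$ exactly when $x=Pw$ satisfies

$$
\langle R_\eta(x),y-x\rangle\ge0\qquad\text{for all }y\in P\mathbb R_+^{Nn}.
$$

The cone $P\mathbb R_+^{Nn}$ is polyhedral. By Lemma 3.2(2) and (3.3), $R_\eta$ is strongly monotone on the range of $P$. A variational inequality with a strongly monotone affine map on a nonempty closed convex set has exactly one solution [6, Chapter II]. This proves the first assertion.

Given $w\ge0$, let $\bar w$ be its nearest point in $S_\eta$. Lemma 3.2(1), (3.3) and (2.1) give

$$
\|T_\eta(w)-\bar w\|^2\le\|B_\eta(w-\bar w)\|^2\le(1-\gamma\sigma\eta)\|w-\bar w\|^2\le(1-s\eta)^2\|w-\bar w\|^2 .
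$$

This proves the first inequality in (3.4). The second follows from the first by the triangle inequality.

By (2.2), $R_\eta(u^*)=\eta(\lambda^*-D^\top\mu^*)$. We also have $\langle R_\eta(\bar w),\bar w-u^*\rangle\le0$ and $\langle\lambda^*,\bar w-u^*\rangle\ge0$. Hence

$$
\tfrac\gamma2\|D\bar w\|^2\le\langle R_\eta(\bar w)-R_\eta(u^*),\bar w-u^*\rangle\le\eta\tau\|D\bar w\|,
$$

which bounds $\|D\bar w\|$. By (3.1), $\bar w$ is then $(2\tau\eta/\gamma,0)$-optimal with $\lambda=R_\eta(\bar w)/\eta$. Lemma 2.2 gives $d_H(S_\eta,\mathcal W^*)\le2\chi\tau\eta/\gamma=q\eta/s$. ∎

A stage of FIRM will start within $O(\eta)$ of $S_\eta$, but it must produce a step of length at most $\eta^2$. Using the contraction (3.4) alone would cost a factor $\log(1/\eta)$. The following estimate, proved in Appendix C, avoids that factor.

**Lemma 3.5.** *If $w^{t+1}=T_\eta(w^t)$ for all $t\ge0$, then*

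$$
\|w^{t+1}-w^t\|\le\frac{4\operatorname{dist}(w^0,S_\eta)}{\gamma t}\qquad(t\ge1).
$$

We can now bound the cost of one stage.

**Proposition 3.6.** *Consider a stage with step size $\eta$ and tolerance $\delta>0$, started at distance $d$ from $S_\eta$. It ends after at most*

$$
\frac1{s\eta}\Big(\frac5\gamma+\log_+\frac{sd}\delta\Big)
\tag{3.6}
$$

*rounds. Its output $u$ satisfies $\|u-T_\eta(u)\|\le\eta\delta$ and $\operatorname{dist}(u,S_\eta)\le\delta/s$. Furthermore, $u$ is $(\epsilon_p,\delta)$-optimal with*

$$
\epsilon_p=\frac{2\tau\eta}\gamma+\delta\sqrt{\frac{2\eta}{\gamma s}} .
\tag{3.7}
$$

*Proof.* After one round, the iterate is nonnegative and still within $d$ of $S_\eta$. By (3.4), another $t'=\lceil(s\eta)^{-1}\log_+(sd/\delta)\rceil$ rounds reduce this distance to at most $\delta/s$. Apply Lemma 3.5 from that point with $t''=\lceil4/(\gamma s\eta)\rceil$. The stopping test is then met within $t'+t''+2$ rounds in total. Since $4\le1/(\gamma s\eta)$, this gives (3.6).

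Write $u=w^{t+1}$. Nonexpansiveness gives $\|u-T_\eta(u)\|\le\eta\delta$, and (3.4) gives the distance bound.

Let $p:=u-w^t+R_\eta(w^t)$ be the amount added by clipping. Then $p\ge0$, $\langle p,u\rangle=0$, and

$$
\|R_\eta(u)-p\|=\|B_\eta(u-w^t)\|\le\eta\delta .
$$

By (3.1), the stationarity condition in Definition 2.1 holds with $\lambda=p/\eta$ and $\epsilon_s=\delta$.

Finally, let $\bar w$ be the point of $S_\eta$ nearest to $u$. Complementarity gives $\langle p-R_\eta(\bar w),u-\bar w\rangle\le0$. By Lemma 3.2(2),

$$
\tfrac\gamma2\|D(u-\bar w)\|^2\le\langle R_\eta(u)-p,u-\bar w\rangle\le\eta\delta^2/s .
$$

Together with (3.5), this proves (3.7). ∎

Let $t_k$ be the number of rounds in stage $k$. Put $d_0:=\operatorname{dist}(u^0,\mathcal W^*)$ and $d_k:=\operatorname{dist}(u^{k-1},S_{\eta_k})$ for $k\ge1$. Propositions 3.4 and 3.6 give the warm-start bounds

$$
sd_1\le sd_0+q\eta_1,\qquad sd_k\le\delta_{k-1}+\frac{2q\eta_k}r\quad(k\ge2).
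\tag{3.8}
$$

**Theorem 3.7.** *Run FIRM on any instance of (1.1), with any $u^0$, $r\in(0,1)$ and $\eta_1\in(0,2/L)$. Every stage ends, $u^k$ is $\eta_k$-optimal for $(P_{\eta_k})$, and*

$$
\sum_{j=1}^kt_j\le\frac1{s\eta_1}\log\Big(1+\frac{sd_0}{\eta_1}\Big)+\frac1{(1-r)s\,\eta_k}\Big(\frac5\gamma+\log\frac{1+2q}r\Big).
\tag{3.9}
$$

*The whole sequence of inner and outer iterates converges to a point $u^\infty\in\mathcal W^*$, and*

$$
\|u^k-u^\infty\|\le\frac{2(1+2q)}{(1-r)s}\,\eta_k\qquad(k\ge1).
\tag{3.10}
$$

*In particular, for $\epsilon=\eta_k$, FIRM finds an $\epsilon$-optimal point for $(P_\epsilon)$, within $O(\epsilon)$ of $u^\infty$, in $O(1/\epsilon)$ rounds.*

*Proof.* Termination and $\eta_k$-optimality follow from Proposition 3.6 and (3.2). Since $\delta_k=\eta_k$, (3.8) gives

$$
\frac{sd_1}{\eta_1}\le\Big(1+\frac{sd_0}{\eta_1}\Big)(1+q),\qquad
\frac{sd_k}{\eta_k}\le\frac{1+2q}r\quad(k\ge2).
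$$

Insert these bounds into (3.6) and use $\sum_{j\le k}\eta_j^{-1}\le1/((1-r)\eta_k)$. This proves (3.9).

By nonexpansiveness, every iterate of stage $k$ stays within $d_k$ of the fixed point nearest to $u^{k-1}$. It therefore stays within $2d_k$ of $u^{k-1}$. For $k\ge1$,

$$
\sum_{j>k}2d_j\le\frac{2(1+2q)}{rs}\sum_{j>k}\eta_j=\frac{2(1+2q)}{(1-r)s}\,\eta_k .
$$

Thus the whole sequence is Cauchy, and (3.10) holds. Its limit is optimal because $\operatorname{dist}(u^k,\mathcal W^*)\le(1+q)\eta_k/s\to0$. ∎

If $\epsilon<\eta_1$ is not one of the $\eta_k$, one may append a stage with step size $\epsilon$. The bound (3.8) still applies to it, so the total remains $O(1/\epsilon)$.

FIRM reduces the step size to $\epsilon$ even when the bias in (3.5) is already negligible. FIRM-A avoids this cost.

**Theorem 3.8.** *For any $u^0$, $r\in(0,1)$, $\eta_1\in(0,2/L)$ and $\epsilon>0$, FIRM-A returns an $(\epsilon,\epsilon)$-optimal point after at most*

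$$
\frac1{s\eta_1}\log\Big(1+\frac{sd_0}\epsilon\Big)
+\frac{5/\gamma+2\sqrt{s\chi}}{r(1-r)s}\,
\max\Big\{\frac1{\eta_1},\frac8{\gamma s},\frac{4\tau}{\gamma\epsilon}\Big\}
$$

*rounds. This is $O\big(1+\log(1+d_0/\epsilon)+\tau/\epsilon\big)$, with a constant independent of $b$, $u^0$ and $\epsilon$.*

*Proof.* Let $1/\hat\eta$ denote the maximum in the statement. If $\eta_k\le\hat\eta$, both terms of (3.7) are at most $\epsilon/2$. The algorithm therefore stops at a stage $K$ with $\eta_K\ge r\hat\eta$. Its output is $(\epsilon,\epsilon)$-optimal by the stopping test and Proposition 3.6.

Put $x_k:=2q\eta_k/(r\epsilon)$. Since $\tau/\epsilon\le\gamma/(4\hat\eta)$, we have $x_k\le s\chi\eta_k/(r\hat\eta)$. By (3.8),

$$
\frac{sd_1}\epsilon\le\Big(1+\frac{sd_0}\epsilon\Big)(1+x_1),\qquad\frac{sd_k}\epsilon\le1+x_k\quad(k\ge2).
$$

Using $\log(1+x)\le\sqrt x$ in (3.6), we obtain

$$
\sum_{k\le K}t_k\le\frac1{s\eta_1}\log\Big(1+\frac{sd_0}\epsilon\Big)
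+\frac5{\gamma s}\sum_{k\le K}\eta_k^{-1}
+\frac1s\sqrt{\frac{s\chi}{r\hat\eta}}\sum_{k\le K}\eta_k^{-1/2}.
$$

The two sums on the right are at most $1/((1-r)r\hat\eta)$ and $2/((1-r)\sqrt{r\hat\eta})$, respectively. The stated bound follows. ∎

**Remark 3.9.** The coefficient of $1/\epsilon$ in Theorem 3.7 grows only logarithmically with $\tau$. It also contains a factor $1/\sigma$, which does not appear in the $O(1/\epsilon^2)$ bound of [3]. This factor is necessary. Take $N=2$, $c_1=1$, $2A^\top A=\operatorname{diag}(1,\sigma)$ with $\sigma\le1/2$, $b_1=b_2=Ae_2$, $u^0=0$ and $\eta_1=1$. Each round of stage $k$ multiplies the error in the second pixel by $1-\sigma\eta_k\ge\exp(-2\sigma\eta_k)$. At the end of that stage, this error is at most $\eta_k/\sigma$. Hence $2\sigma\sum_{j\le k}\eta_jt_j\ge\log(\sigma/\eta_k)$, and so

$$
\limsup_{k\to\infty}\eta_kt_k\ge\frac{\log(1/r)}{2\sigma}.
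$$

## 4. Lower Bounds

We now consider the iteration $w^{t+1}=T_{\alpha_t}(w^t)$ with arbitrary $\alpha_t\in\mathbb R$. In the instance below, a step large enough to improve the first pixel quickly also puts spurious mass into the second. Removing that mass undoes the progress in the first pixel.

### 4.1. Data

Let $N=n=2$, $m:=10^{-5}$, $\kappa:=10^3$, and $c=c_1:=\sqrt{1-2m}$. Both agents use

$$
A=\frac12\begin{bmatrix}1&1\\ \sqrt2&0\\0&\sqrt2\end{bmatrix},\qquad
G:=2A^\top A=\frac12\begin{bmatrix}3&1\\1&3\end{bmatrix}.
$$

The entries of $A$ are the intersection lengths of one horizontal and two diagonal beams with two adjacent square pixels of side $1/2$. Define

$$
\omega_1:=\frac1{1+c^2},\quad\omega_2:=\frac{c^2}{1+c^2},\quad
\zeta_1:=-\omega_2,\quad\zeta_2:=\omega_1,\quad a:=(2,-3)^\top,
$$

and take

$$
a_j:=a+\zeta_j\frac\kappa mG^{-1}e_2,\qquad b_1:=Aa_1,\qquad b_2:=cAa_2 .
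$$

We use the scaled images $z_1:=w_1$ and $z_2:=w_2/c$. Their weighted mean and their difference are

$$
z=(X,Y)^\top:=\omega_1z_1+\omega_2z_2,\qquad\xi=(\xi_X,\xi_Y)^\top:=z_2-z_1 .
$$

On the feasible set, $z_1=z_2=z$ and $f=(1+c^2)\|A(z-a)\|^2+\text{const}$. Since $G(e_1-a)=4e_2$, the unique solution is $u^*=[e_1;ce_1]$.

The matrix $M$ preserves $z$ and multiplies $\xi$ by $m$. For a round with step size $\alpha$, a tilde denotes a value just before clipping, and a superscript $+$ denotes the value after clipping. Then

$$
\begin{aligned}
\tilde X&=X-\tfrac\alpha2(3X+Y-3),\\
\tilde Y&=Y-\tfrac\alpha2(X+3Y+7),\\
\tilde\xi&=m(I-\alpha G)\xi+\kappa\alpha e_2 .
\end{aligned}
\tag{4.1}
$$

With $(X_j',Y_j')^\top:=z+m\zeta_j\xi$, the individual images before clipping are

$$
\begin{aligned}
\tilde X_j&=X_j'-\tfrac\alpha2(3X_j'+Y_j'-3),\\
\tilde Y_j&=Y_j'-\tfrac\alpha2(X_j'+3Y_j'+7)+\zeta_j\kappa\alpha .
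\end{aligned}
\tag{4.2}
$$

Both weights $\omega_j$ are at least $1/3$. For $w\ge0$, it follows that

$$
|\xi|\le3z,\qquad\tfrac12z\le(X_j',Y_j')^\top\le\tfrac32z .
\tag{4.3}
$$

### 4.2. An invariant region

Define

$$
U:=X+Y+1,\qquad V:=Y-X+5,\qquad Z:=\xi_Y-\xi_X,
$$

and

$$
\Psi:=V^2-8U=(V-4)^2+16(1-X).
\tag{4.4}
$$

The function $\Psi$ vanishes at $u^*$. Call $w$ *admissible* if

$$
w\ge0,\qquad V\ge4,\qquad\Psi>0,\qquad|Z|\le\kappa V .
$$

**Proposition 4.1.** *If $w$ is admissible, then for every $\alpha\in\mathbb R$ the point $T_\alpha(w)$ is admissible and*

$$
\frac1{\Psi^+}\le\frac1\Psi+\frac18 .
$$

*Proof.* By (4.1),

$$
\tilde U=(1-2\alpha)U,\qquad\tilde V=(1-\alpha)V,\qquad\tilde Z=m(1-\alpha)Z+\kappa\alpha .
$$

The Cauchy–Schwarz inequality and $U\ge1$ therefore give

$$
\tilde\Psi=(1-\alpha)^2\Psi+8U\alpha^2\ge\Big(\frac1\Psi+\frac18\Big)^{-1}.
\tag{4.5}
$$

It remains to control the clipping. We always have $Y^+\ge\max\{\tilde Y,0\}$. We also claim that

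$$
V\le16\quad\Longrightarrow\quad\tfrac12(X+3Y+7)\le50\ \text{ and }\ Y^+\ge50|\alpha| .
\tag{4.6}
$$

Indeed, $V\le16$ and $\Psi>0$ imply $X+Y<31$, which gives the first bound. Choose $j$ with $\zeta_j\alpha\ge0$. By (4.2) and (4.3), $\tilde Y_j\ge(\kappa/3-75)|\alpha|$. Thus $Y^+\ge\tilde Y_j/3\ge50|\alpha|$.

*Case 1: $\tilde X_1\ge0$ and $\tilde X_2\ge0$.* Here $X^+=\tilde X$ and $V^+-\tilde V=Y^+-\tilde Y\ge0$. We show that

$$
V^+-4\ge|\tilde V-4| .
\tag{4.7}
$$

This is immediate if $\tilde V\ge4$. Suppose $\tilde V<4$, which forces $\alpha>0$. If $V>8$, then $\alpha>1/2$ and $Y-3>X$. In that case (4.1) gives $\tilde X<(1-2\alpha)X\le0$, a contradiction. Hence $V\le8$.

The nonnegative numbers $V-4$ and $4-\tilde V$ have sum $\alpha V$, so each is at most $8\alpha$. From $\Psi>0$ we get $X-1<(V-4)^2/16\le(V-4)/4$. Therefore

$$
\tilde Y\le Y=(V-4)+(X-1)\le10\alpha .
$$

By (4.6), $V^+-\tilde V\ge40\alpha\ge2(4-\tilde V)$. This proves (4.7).

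By (4.4) and (4.7), we have $V^+\ge4$ and $\Psi^+\ge\tilde\Psi$. Thus (4.5) gives $\Psi^+>0$ and the required inequality.

To bound $Z^+$, note that (4.7) gives $|\tilde V|\le V^+$, and hence $|\alpha|\le1+|\tilde V|/V\le V^+/2$. Clipping adds nonnegative amounts to $\tilde Y_1$ and $\tilde Y_2$, with weighted mean $V^+-\tilde V\le2V^+$. It therefore changes $Z$ by at most $6V^+$, and

$$
|Z^+|\le m\kappa|\tilde V|+\kappa|\alpha|+6V^+\le(0.01+500+6)V^+\le\kappa V^+ .
$$

*Case 2: $\min\{\tilde X_1,\tilde X_2\}<0$.* We show that

$$
X^+\le(Y^++5)/20 .
\tag{4.8}
$$

This is clear if $X^+=0$. Otherwise $\tilde X_1$ and $\tilde X_2$ have opposite signs, so both $X^+$ and $|\tilde X|$ are at most $\theta:=|\tilde\xi_X|$. By (4.1), (4.3) and admissibility,

$$
\begin{aligned}
\theta&=\tfrac m2\big|(1-2\alpha)(\xi_X+\xi_Y)-(1-\alpha)Z\big|\\
&\le\tfrac m2\big(3|\tilde U|+\kappa|\tilde V|\big)\le m\kappa\big(|\tilde Y|+5+\theta\big).
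\end{aligned}
$$

Thus $\theta\le(|\tilde Y|+5)/99$. To obtain (4.8), it suffices to prove $|\tilde Y|\le Y^+$, and only the case $\tilde Y<0$ needs an argument.

In that case $\alpha>0$ and $\tilde V\le5+\theta-|\tilde Y|<16/3$. If $V>16$, then $\alpha>2/3$ and $Y_j'\ge Y/2>3$. Equation (4.2) would give

$$
\tilde X_j=\big(1-\tfrac32\alpha\big)X_j'-\tfrac\alpha2(Y_j'-3)<0\qquad(j=1,2),
$$

contradicting the opposite signs. Hence $V\le16$, and (4.6) gives $|\tilde Y|\le50\alpha\le Y^+$. This proves (4.8).

It follows from (4.8) that

$$
V^+\ge\tfrac{19}{20}(Y^++5)>4,\qquad|Z^+|\le3(X^++Y^+)\le4V^+ .
$$

If $X^+\le1/2$, then (4.4) gives $\Psi^+\ge8$. If $X^+>1/2$, then $Y^+\ge10X^+$, so $\Psi^+\ge(9X^++1)^2+16(1-X^+)\ge17$. In both cases the new point is admissible and $1/\Psi^+\le1/8$. ∎

### 4.3. Optimality of the rates

**Theorem 4.2.** *On the instance of Section 4.1, let $w^0=0$ and $w^{t+1}=T_{\alpha_t}(w^t)$. For every real sequence $(\alpha_t)$ and every $t\ge0$,*

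$$
\|w^t-u^*\|\ge\frac1{3(t+1)} .
$$

*Consequently, as $\epsilon\to0$, every step-size rule needs $\Omega(1/\epsilon)$ rounds to reach either an $(\epsilon,\epsilon)$-optimal point or an $\epsilon$-optimal point for $(P_\epsilon)$.*

*Proof.* The origin is admissible, with $V=5$, $Z=0$ and $\Psi=17$. By Proposition 4.1, $\Psi\ge8/(t+1)$ at $w^t$. Let $\rho:=\|z-e_1\|$ at that point. If $\rho\le1$, then (4.4) gives $\Psi\le2\rho^2+16\rho\le18\rho$. So $\rho\ge4/(9(t+1))$ in all cases. By convexity,

$$
\|w^t-u^*\|^2=\|z_1-e_1\|^2+c^2\|z_2-e_1\|^2\ge(1+c^2)\rho^2 ,
$$

which proves the first assertion.

By Lemma 2.2, an $(\epsilon,\epsilon)$-optimal point lies within $O(\epsilon)$ of $u^*$. The same holds for an $\epsilon$-optimal point for $(P_\epsilon)$, by (3.2), (3.4) and (3.5) with $\eta=\epsilon\le\eta_1=1/L$. ∎

Thus the rate in Theorem 3.7 is optimal. To match both terms of Theorem 3.8, let $\mathcal C(\bar d,\bar\tau)$ be the class of instances, in any dimension $n$, such that:

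- $N=2$ and $c_1$ is as in Section 4.1;
- the agents share a matrix $A$ with $\frac12I\preceq2A^\top A\preceq\frac92I$;
- $\|u^*\|\le\bar d$ and $\tau\le\bar\tau$.

**Corollary 4.3.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0\le\bar\tau\le\bar d$ and $0<\epsilon\le\epsilon_0\bar d$. Among all step-size rules for (1.2) started at zero, the least worst-case number of rounds needed to reach an $(\epsilon,\epsilon)$-optimal point on $\mathcal C(\bar d,\bar\tau)$ is*

$$
\Theta\Big(\log\frac{\bar d}\epsilon+\frac{\bar\tau}\epsilon\Big),
$$

*with absolute implied constants. FIRM-A attains this order.*

*Proof.* For the upper bound, apply Theorem 3.8 with $\sigma=1/2$, $\eta_1=1/L$ and $r=1/2$.

For the lower bound, Lemma 2.2 shows that on this class every $(\epsilon,\epsilon)$-optimal point is within $12\epsilon$ of $u^*$. Let $\tau_0$ be the value of $\tau$ for the instance of Section 4.1. Multiply its data by $\varrho:=\bar\tau/\max\{\tau_0,2\}$. This multiplies the iterates, the solution and $\tau$ by $\varrho$, and it gives an instance in the class. By Theorem 4.2, the number $t$ of rounds satisfies $t+1\ge\varrho/(36\epsilon)$.

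For the logarithmic term we use the classical tridiagonal construction [11, 14]. Define $(Ax)_j=x_j-\frac12x_{j-1}$, with $x_0=0$, and take $b_1=\frac{\bar d}2e_1$ and $b_2=c_1b_1$. The singular values of $A$ lie in $[\frac12,\frac32]$. The solution has $(u_1^*)_j=\bar d\,2^{-j}$ and $f(u^*)=0$, so the instance is in the class. Since $A^\top A$ is tridiagonal, $A^\top e_1=e_1$, and the server acts on each pixel separately, $w^t$ is supported on the first $t$ pixels. Hence $\|w^t-u^*\|\ge\bar d\,2^{-t-1}$ for $t<n$. Taking $n$ large gives $t+1\ge\log_2(\bar d/(12\epsilon))$.

The larger of these two bounds is at least their average, which has the stated order when $\epsilon_0$ is small enough. ∎

**Remark 4.4.** The lower bounds concern the iterates of (1.2). Projected gradient descent with exact projection onto $\mathcal W$, called FedPGD in [3], converges linearly on (1.1) [9, 12]. Theorem 4.2 shows that, in the worst case, no step-size rule recovers this rate once the projection is replaced by the server step of FIRM. Individual instances can be easier. For example, when $N=2$ and $c_1=1$, the two server steps coincide.

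## 5. Conclusions

FIRM converges on every instance of (1.1) for every initial step size in $(0,2/L)$, and it reaches accuracy $\epsilon$ in $O(1/\epsilon)$ rounds. With modified stopping tests, the same update needs $O(\log(1/\epsilon)+\tau/\epsilon)$ rounds. This dependence on accuracy and noise is optimal over all real step sizes.

Two questions remain open. We have not determined the best dependence on the conditioning $L/\sigma$ over all step-size rules. Our lower bound also uses one particular coefficient $c_1$, and it would be useful to characterize the vectors $c$ for which it holds.

## Appendix A. Proof of Lemma 2.2

We first construct $\hat w\in\mathcal W$ with

$$
0\le\hat w\le w,\qquad\|w-\hat w\|\le\epsilon_p/c_0 .
$$

Work on one pixel at a time, and let $y=\sum_{i<N}c_iw_i$ at that pixel. If $w_N\ge y$, lower $w_N$ to $y$. Otherwise, multiply by $w_N/y$ each $w_i$ with $i<N$ and $c_i>0$. In either case the change has $\ell_1$-norm at most $|w_N-y|/c_0$. Summing squares over the pixels gives the bound.

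Let $u^*$ be the solution nearest to $\hat w$, and put $z:=\hat w-u^*$. Then $Dz=0$ and $\|Ez\|^2=z^\top Hz$. By (2.1), $\sqrt\sigma\|z\|\le\|Ez\|$.

Let $\nu$ and $\lambda$ be as in Definition 2.1. Since $0\le\hat w\le w$, we have $\langle\lambda,\hat w\rangle=0$, so $\langle\lambda,z\rangle\le0$. Optimality of $u^*$ gives $\langle\nabla f(u^*),z\rangle\ge0$. Therefore

$$
\langle H(w-u^*),z\rangle\le\langle\nabla f(w)+D^\top\nu-\lambda,z\rangle\le\epsilon_s\|z\| .
$$

It follows that

$$
\|Ez\|^2=\langle H(w-u^*),z\rangle+\langle H(\hat w-w),z\rangle
\le\Big(\frac{\epsilon_s}{\sqrt\sigma}+\frac{\sqrt L\,\epsilon_p}{c_0}\Big)\|Ez\| .
$$

Since $\|E(w-\hat w)\|\le\sqrt{2L}\,\epsilon_p/c_0$, we obtain

$$
\|E(w-u^*)\|\le\frac{\epsilon_s}{\sqrt\sigma}+\frac{3\sqrt L\,\epsilon_p}{c_0}.
$$

Applying (2.1) to each point of $\Pi(w)$ and to each point of $\Pi(u^*)=\mathcal W^*$ proves the lemma. ∎

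## Appendix B. Proof of Lemma 3.2

Put $y:=(I-\eta H)z$ and $h:=(\eta z^\top Hz)^{1/2}$. Since $H^2\preceq LH$ and $\|D\|^2\le2$,

$$
\|y\|^2\le\|z\|^2-(2-\eta L)h^2,\qquad\|My\|^2\le\|y\|^2-\tfrac12\|Dy\|^2,
$$

and

$$
\|D(z-y)\|\le\sqrt{2\eta L}\,h\le2h .
$$

The last inequality gives $|z|_\eta^2\le9h^2+2\|Dy\|^2$. Since $\gamma\le1/5$,

$$
\|z\|^2-\|B_\eta z\|^2\ge10\gamma h^2+\tfrac12\|Dy\|^2\ge\gamma|z|_\eta^2 .
$$

This proves the inequality in (1). Nonexpansiveness of $T_\eta$ follows because clipping is nonexpansive.

Assertion (2) follows from (1) and the inequality $\langle z-B_\eta z,z\rangle\ge\frac12(\|z\|^2-\|B_\eta z\|^2)$.

For (3), put $h':=(\eta z'^\top Hz')^{1/2}$. Since $(I-B_\eta)z=\eta Hz+\frac12D^\top Dy$, the Cauchy–Schwarz inequality gives

$$
|\langle(I-B_\eta)z,z'\rangle|
\le hh'+h\|Dz'\|+\tfrac12\|Dz\|\|Dz'\|
\le\sqrt{1+1+\tfrac14}\;|z|_\eta|z'|_\eta .
$$

The square root equals $3/2$. ∎

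## Appendix C. Proof of Lemma 3.5

We drop the subscript $\eta$. Let $\bar w$ be the fixed point nearest to $w^0$, and set

$$
d:=\|w^0-\bar w\|,\qquad x^t:=w^t-\bar w,\qquad\Delta^t:=w^{t+1}-w^t .
$$

The vectors $\bar p:=R(\bar w)$ and $p^{t+1}:=\Delta^t+R(w^t)$ are nonnegative, and they are orthogonal to $\bar w$ and $w^{t+1}$, respectively. For $t\ge1$, let $\ell_t:=\langle\bar p,w^t\rangle\ge0$.

We have $Bx^t=x^{t+1}+\bar p-p^{t+1}$ and $\langle x^{t+1},\bar p-p^{t+1}\rangle\ge\ell_{t+1}$. By Lemma 3.2(1),

$$
\|x^{t+1}\|^2+2\ell_{t+1}\le\|Bx^t\|^2\le\|x^t\|^2-\gamma|x^t|^2 .
$$

Summing over $t$ gives

$$
\gamma\sum_{t\ge0}|x^t|^2+2\sum_{t\ge1}\ell_t\le d^2 .
\tag{C.1}
$$

Fix $J\ge1$ and put $\Sigma:=\sum_{t=1}^Jt\|\Delta^t\|^2$. Lemma 3.2(1) also gives

$$
\|\Delta^{t+1}\|^2\le\|B\Delta^t\|^2\le\|\Delta^t\|^2-\gamma|\Delta^t|^2 .
$$

Thus $\|\Delta^t\|$ is nonincreasing. Multiplying by $t^2$ and summing by parts yields

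$$
\gamma\sum_{t=1}^Jt^2|\Delta^t|^2\le\sum_{t=1}^J(2t-1)\|\Delta^t\|^2\le2\Sigma .
\tag{C.2}
$$

For $t\ge1$, we have $\langle p^{t+1},\Delta^t\rangle=-\langle p^{t+1},w^t\rangle\le0$. Using $R(w^t)=(I-B)x^t+\bar p$ and Lemma 3.2(3), we get

$$
\|\Delta^t\|^2\le-\langle R(w^t),\Delta^t\rangle\le\tfrac32|x^t||\Delta^t|+\ell_t-\ell_{t+1}.
$$

Multiply by $t$ and sum from $1$ to $J$. Since $\sum_{t=1}^Jt(\ell_t-\ell_{t+1})\le\sum_{t=1}^J\ell_t$, the Cauchy–Schwarz inequality, (C.1) and (C.2) give

$$
\Sigma\le\frac32\cdot\frac d{\sqrt\gamma}\sqrt{\frac{2\Sigma}\gamma}+\frac{d^2}2
\le\frac\Sigma2+\frac{9d^2}{4\gamma^2}+\frac{d^2}2 .
$$

Finally, monotonicity of $\|\Delta^t\|$ gives

$$
J^2\|\Delta^J\|^2\le2\Sigma\le\Big(\frac9{\gamma^2}+2\Big)d^2\le\frac{16d^2}{\gamma^2},
$$

which is the claimed bound. ∎
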